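# LOG-CONCAVE DENSITY ESTIMATION AT POINTS OF DISCONTINUITY: LIMIT DISTRIBUTION AND EXACT RISK IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

The maximum likelihood estimator of an arbitrary log-concave density $f$ on $\mathbb R^d$, $d\ge3$, is studied where $f$ jumps. Near jump points at which the boundary of the support has positive curvature, the rescaled estimator has a non-Gaussian limit law that depends only on $d$. The laws converge in measure with respect to the boundary point, and at every jump point if $f$ is elliptically symmetric. This boundary layer determines the global error: for every $f$, the squared Hellinger loss multiplied by $n^{2/(d+1)}$ converges in mean to a constant $c_d$ times a weighted affine surface area of the jump set. When that area is positive, the loss is asymptotically a universal multiple of the fraction of observations that are vertices of the convex hull.

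*Keywords:* Limit distributions; Log-concave density; Maximum likelihood; Discontinuity; Affine surface area; Poisson process

*AMS 2020 Subject Classification:* Primary: 62E20, 62G07; Secondary: 60D05

## 1 INTRODUCTION

This paper concerns two questions about log-concave density estimation: the distribution of the estimator near a discontinuity, and the exact size of its global error. Let $X_1,\dots,X_n$ be independent with an upper semicontinuous log-concave density $f$ on $\mathbb R^d$. For $n>d$ the maximum likelihood estimator

$$\hat f_n=\operatorname{argmax}\Big\{\sum_{i=1}^n\log g(X_i)-n\int g:\ g\text{ log-concave and upper semicontinuous}\Big\}\tag{1}$$

exists almost surely, and is a density supported on the convex hull of the data, cf. Cule, Samworth and Stewart [9].

For monotone functions on the line, Anevski and Hössjer [2] found the limit distribution at a jump. The estimator then depends on a bounded number of observations, it is inconsistent, and in the density case the limit is a functional of a Poisson process. Their argument uses the greatest convex minorant, and no such formula is available for (1). For $d=1$, limit distributions of $\hat f_n$ at smooth interior points were obtained by Balabdaoui, Rufibach and Wellner [3], and its tails were studied by Ryter and Dümbgen [16]. We know of no published limit distribution or exact risk constant for $d\ge2$.

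Rates are known for the loss $d_H^2(g,f)=\int(\sqrt g-\sqrt f)^2$. Kim and Samworth [13] for $d=2,3$, and Kur, Dagan and Rakhlin [14] for $d\ge4$, proved that

$$\sup_f E\,d_H^2(\hat f_n,f)\le C_d\,n^{-2/(d+1)}\log n.\tag{2}$$

The power of $n$ cannot be improved in the minimax sense [13]. Faster rates for special classes in dimensions two and three are given by Feng, Guntuboyina, Kim and Samworth [11].

We show that for $d\ge3$ the effect found in [2] accounts for the whole error on the scale $n^{-2/(d+1)}$. Let $K$ be the closure of $\{f>0\}$. The discontinuities of $f$ are the points $x\in\partial K$ with $f(x)>0$. By Alexandrov's theorem, $\partial K$ has a second fundamental form $\mathrm{II}_x$ and a Gauss curvature $\kappa(x)$ almost everywhere with respect to surface measure $\sigma$. Put

$$p=\frac{d-1}{d+1},\qquad\omega(dx)=f(x)^p\kappa(x)^{1/(d+1)}\sigma(dx),\qquad\Omega(f)=\omega(\partial K),\tag{3}$$

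with $\Omega(f)=0$ if $K=\mathbb R^d$. We derive the limit distribution of $\hat f_n$ around boundary points, in $\omega$-measure, and prove for every fixed $f$ that

$$n^{2/(d+1)}E\,d_H^2(\hat f_n,f)\to c_d\,\Omega(f)<\infty .$$

No smoothness of $f$ or $K$ is assumed. In particular, the risk is of order $n^{-2/(d+1)}$ if and only if $f$ jumps across a set of positive surface measure on which $\kappa>0$.

Affine surface area is familiar from random polytopes, cf. Schütt [17] and Böröczky, Fodor and Hug [6]. Our parabolic rescaling is the one used for convex hulls by Calka, Schreiber and Yukich [8]. Cap coverings were applied to convex regression by Han and Wellner [12]. The comparison of a stationary variational problem with problems on large cubes comes from stochastic homogenization, cf. Dal Maso and Modica [10].

Section 2 states the results. Section 3 derives them from matching upper and lower bounds for the maximized likelihood. Five technical lemmas are proved in the Appendix.

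## 2 MAIN RESULTS

Throughout, $d\ge3$, $m=d-1$ and $h=n^{-1/(d+1)}$. Counting measures carry the vague topology. Let $\mathcal U$ be the space of upper semicontinuous log-concave functions $\mathbb R^d\to[0,\infty)$ with the topology of hypo-convergence. We use the following facts, cf. Chapter 7 of [15]. The space is separable and metrizable, and each set $\{r\le M\}$ is compact. If $r_n\to r$, then $\limsup r_n(w_n)\le r(w)$ whenever $w_n\to w$, and $r_n\to r$ locally uniformly off the boundary of $\{r>0\}$.

For a point process $N$ with intensity measure $\mu$, and functions $r,s\ge0$, define

$$L_A(r)=\int_A\log r\,dN-\int_A(r-1)\,d\mu,\qquad H_A(r,s)=\int_A(\sqrt r-\sqrt s)^2d\mu,\tag{4}$$

and $H_A(r)=H_A(r,1)$. We omit $A$ when it is the support of $\mu$.

The limit lives on the paraboloid

$$\Pi=\{(y,z)\in\mathbb R^m\times\mathbb R:\ \delta(y,z)\ge0\},\qquad\delta(y,z)=z-|y|^2/2 .$$

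The affine maps $\tau_a(y,z)=(y+a,\ z+a\cdot y+|a|^2/2)$, $a\in\mathbb R^m$, preserve volume and the depth $\delta$. Write $C(B,T)=\{y\in B,\ 0\le\delta\le T\}$, $C(B)=C(B,\infty)$ and $I=[0,1]^m$. We consider random pairs $(N,r)$ of the following kind.

**A1** *$N$ is a Poisson process on $\Pi$ with Lebesgue intensity, and $r$ is a random element of $\mathcal U$ vanishing off $\Pi$. The law of $(N,r)$ is invariant under every $\tau_a$, and $EH_{C(I)}(r)<\infty$.*

The limit process maximizes the likelihood per unit of boundary area.

THEOREM 1 *Let $d\ge3$. Under* **A1** *the limit*

$$\lambda(r)=\lim_{T\to\infty}EL_{C(I,T)}(r)\in[-\infty,\infty)\tag{5}$$

*exists. There is a measurable function $r^*=r^*(N)$ such that $(N,r^*)$ satisfies* **A1** *and maximizes* (5)*, and every maximizing pair has $r=r^*(N)$ almost surely. Further, almost surely, $\{r^*>0\}=\operatorname{conv}N$ and $r^*(y,z)\uparrow1$ as $z\to\infty$ for every $y$.*

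Let $x\in\partial K$ have $f(x)\kappa(x)>0$ and inner unit normal $\nu$. A *frame* at $x$ consists of a linear map $\Theta$ from $\mathbb R^m$ onto the tangent space and a vector $\zeta$, such that

$$\mathrm{II}_x(\Theta y,\Theta y)=(\zeta\cdot\nu)|y|^2,\qquad f(x)\,|\det(\Theta,\zeta)|=1 .$$

One may take $\zeta=(\kappa(x)/f(x)^2)^{1/(d+1)}\nu$. We rescale the data and the estimator by

$$\Psi_{n,x}(y,z)=x+h\Theta y+h^2z\zeta,\qquad N_{n,x}=\{\Psi_{n,x}^{-1}X_i\}_{i\le n},\qquad r_{n,x}=\frac{\hat f_n\circ\Psi_{n,x}}{f(x)} .$$

THEOREM 2 *Let $f$ be a log-concave density on $\mathbb R^d$, $d\ge3$, with $\Omega(f)>0$, and choose the frames measurably. For every bounded continuous $F$,*

$$\int\big|EF(N_{n,x},r_{n,x})-EF(N,r^*)\big|\,\omega(dx)\to0\tag{6}$$

*as $n\to\infty$. The same holds if $F$ is a bounded continuous function of the values of $r$ at finitely many fixed points. If $f$ is also elliptically symmetric, then $(N_{n,x},r_{n,x})\xrightarrow{\mathcal L}(N,r^*)$ at every $x\in\partial K$.*

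Let $V_n$ be the number of vertices of the convex hull of the sample. Define

$$c_d=EH_{C(I)}(r^*),\qquad\lambda_d=\lambda(r^*),\qquad e_d=E\,\#\{\text{vertices of }\operatorname{conv}N\text{ in }C(I)\}.$$

THEOREM 3 *Let $d\ge3$. Then $0<e_d<c_d\le\lambda_d<\infty$. For every log-concave density $f$ on $\mathbb R^d$ we have $\Omega(f)<\infty$ and, as $n\to\infty$,*

$$n^{2/(d+1)}d_H^2(\hat f_n,f)\xrightarrow{L^1}c_d\,\Omega(f),\qquad n^{-p}\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f(X_i)}\xrightarrow{P}\lambda_d\,\Omega(f).$$

*If $\Omega(f)>0$, then also*

$$\frac{d_H^2(\hat f_n,f)}{V_n/n}\xrightarrow{P}\frac{c_d}{e_d}.$$

Thus, when $\Omega(f)>0$, the loss can be read off from the data. For any $0<\eta<1$, the Hellinger ball around $\hat f_n$ with squared radius $(1+\eta)c_dV_n/(e_dn)$ contains $f$ with probability tending to one. With $1-\eta$ in place of $1+\eta$ the probability tends to zero. If $f$ is continuous, or has polyhedral support, the risk is $o(n^{-2/(d+1)})$.

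The reason for the restriction on $d$ is as follows. The boundary layer consists of about $n^p$ caps, each with a bounded number of observations and each adding a bounded amount to the log likelihood ratio. An interior region with $t$ observations adds at most about $t^{\max(d/(d+4),\,1-2/d)}$. This exponent is smaller than $p$ exactly when $d\ge3$.

We do not treat $d\le2$, and we have no closed form for $c_d$ or $\lambda_d$. Without symmetry we prove (6), but not convergence at a prescribed boundary point.

## 3 DERIVATION OF LIMIT DISTRIBUTIONS

After a dilation, which leaves $\Omega=\Omega(f)$ unchanged, we assume $\sup f=1$. We use (4) both for the Poisson process on $\Pi$ and for the sample, where $\mu(dx)=nf(x)dx$. Lebesgue measure is written $|\cdot|$, and expectations of suprema are outer expectations.

The functional $L$ satisfies

$$L(\sqrt{rs})=\tfrac12L(r)+\tfrac12L(s)+\tfrac12H(r,s).\tag{7}$$

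With $u_r=\max(\log r,-2)$ we split it as $L_A=Z_A-U_A$, where

$$Z_A(r)=\int_Au_r\,d(N-\mu),\qquad U_A(r)=\int_A(r-1-u_r)\,d\mu+\int_A(u_r-\log r)\,dN .$$

For all $r\ge0$,

$$(\sqrt r-1)^2\le r-1-u_r\le C(\sqrt r-1)^2,\qquad u_r^2\le C(\sqrt r-1)^2,\tag{8}$$

so that $U_A\ge H_A$.

For a convex set $D$ let $M_D(x)=(D-x)\cap(x-D)$ be the centred Macbeath region, and $v_D(x)=|M_D(x)|$. Fix $\gamma$ with $\max(d/(d+4),1-2/d)<\gamma<p$, and put $\Phi(t)=\min(1,t^{\gamma-1})$.

LEMMA 1 [Fluctuations] *Let $N$ be a Poisson process or an i.i.d. sample, whose intensity has a log-concave density $q$. Let $D$ be a convex body or $\Pi$. Let $A\subset\operatorname{int}D$ and $A^+\subset D$ be Borel sets such that, for each $x\in A$, the region $x+\frac12M_D(x)$ lies in $A^+$ and $q_0\le q\le bq_0$ on it. Then for $\epsilon>0$ and $\Lambda\ge2$,*

$$E\sup_r\big(|Z_A(r)|-\epsilon H_{A^+}(r)\big)\le C(d,b,\epsilon)\,\Lambda^{d+2}\int_{A^+}q_0\Phi(q_0v_D(x))\,dx,\tag{9}$$

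*where the supremum is over all $r$ such that $rq$ is log-concave and $r\le e^\Lambda$ on $A$.*

Locally, in orthonormal coordinates, $K$ is the epigraph of a convex function $\varphi$. We identify a boundary point $x=(y,\varphi(y))$ with $y$, and put

$$\beta=\big(\det\nabla^2\varphi(y)/f(x)^2\big)^{1/(d+1)},\qquad\Gamma=\beta^{1/2}\big(\nabla^2\varphi(y)\big)^{-1/2}.$$

Then $\omega(dy)=f\beta\,dy=dy/\det\Gamma$. Unless otherwise stated we use the frames given by

$$\Psi_{n,x}(y',z)=\big(y+h\Gamma y',\ \varphi(y)+h\nabla\varphi(y)\cdot\Gamma y'+h^2\beta z\big).\tag{10}$$

The intensity of $N_{n,x}$ is $\rho_{n,x}=f\circ\Psi_{n,x}/f(x)$.

LEMMA 2 [Regular pieces] *The measure $\omega$ is finite. It is carried by at most countably many disjoint compact sets $S_1,S_2,\dots$, each of positive measure and contained in one chart, with these properties.*

*(a) On $S_i$, the functions $f>0$ and $\nabla^2\varphi>0$ are continuous, and the second order expansion of $\varphi$ holds uniformly.*

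*(b) $\rho_{n,x}\to1_\Pi$ in $\mathcal U$ for each $x\in S_i$.*

By (b), $N_{n,x}\xrightarrow{\mathcal L}N$, and the limits at two distinct points are independent. By (a), $\Psi_{n,x}^{-1}K$ converges locally to $\Pi$, uniformly in $x\in S_i$. Together with convexity this gives the *cap property*: if a closed half-space meets $\Pi$ in a bounded set with interior points, then its whole intersection with $\Psi_{n,x}^{-1}K$ lies in any given neighbourhood of that set, for large $n$ and all $x\in S_i$.

Fix $T$ and $k$. Let $S$ be the union of the $S_i$ with $i\le k$, and $f_S=\frac12\min_Sf$. Define the boundary layer, chart by chart, and the windows by

$$G=\{(y,z):\ y\in S,\ 0\le z-\varphi(y)\le Th^2\beta(y)\},$$

$$B_{n,x}=\Psi_{n,x}\big(\{y\in I,\ |\delta|\le T\}\big)\cap\{f\ge f_S\}.$$

If $\Omega=0$, both $S$ and $G$ are empty.

LEMMA 3 [Averaging] *There are numbers $\theta_n\to1$ such that $\chi(w)=\theta_nn^p\,\omega\{x\in S:w\in B_{n,x}\}$ satisfies $0\le\chi\le1$ and $\int|\chi-1_G|\,d\mu=o(n^p)$. Moreover $G\subset\{f\ge f_S\}$ for large $n$.*

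A superscript $\chi$ or $1-\chi$ means that the integrals are taken with this weight. By Fubini's theorem,

$$L^\chi=\theta_nn^p\int_SL_{B_{n,x}}\,\omega(dx).\tag{11}$$

The same formula holds for $H$, and for the number $V_n(A)$ of hull vertices in $A$.

LEMMA 4 [Truncation] *There is $M_0\ge1$ with $P(\sup\hat f_n>M_0)=O(1/n)$. Replace $\hat f_n$ by $f$ on that event, and put $\hat r=\hat f_n/f$.*

*(a) $H(\hat r)\le L(\hat r)$ and $EL(\hat r)+EV_n\le Cn^p$.*

*(b) For each $\epsilon>0$ there are $k_0,T_0$ such that for $k\ge k_0$ and $T\ge T_0$,*

$$\limsup_{n\to\infty}n^{-p}E\big(|Z_{G^c}(\hat r)|+V_n(G^c)\big)\le\epsilon .$$

Since $d_H^2\le2$, this replacement does not affect any of the theorems, and we make it from now on.

LEMMA 5 [Poisson hull] *Almost surely, every nonconstant affine function that is nonnegative at all but finitely many points of $N$ has a positive $z$-coefficient. The hull $\operatorname{conv}N$ is closed, and each of its boundary points is a convex combination of at most $d$ points of $N$. The same is true after removing a point from $N$.*

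We next introduce a variational problem on an open cube $Q\subset\mathbb R^m$ of side $R$. A *$Q$-cut* is an affine function

$$\ell(y,z)=b\big(\delta(y,z)+|y-a|^2/2-t\big),\qquad b,t>0,$$

such that the closed ball with centre $a$ and radius $\sqrt{2t}$ lies in $Q$. This ball is the projection of the cap $\{\ell\le0\}\cap\Pi$. Let $\mathcal A(Q)$ consist of the functions $\exp\min(0,\inf_j\ell_j)$ on $\Pi$, where $\{\ell_j\}$ is any family of $Q$-cuts. These functions equal $1$ outside $C(Q,R^2)$. Put

$$L^*(Q)=\sup_{s\in\mathcal A(Q)}L(s),\qquad\lambda^*=\sup_Q\frac{EL^*(Q)}{|Q|}\ge0 .\tag{12}$$

The average of two $Q$-cuts is either nonnegative on $\Pi$ or a $Q$-cut, since its cap lies in the union of their caps. Hence $\mathcal A(Q)$ is closed under geometric means.

By decreasing $t$ slightly and then perturbing the parameters, any $Q$-cut $\ell$ can be approximated by $Q$-cuts $\ell'$ with rational parameters and $\min(0,\ell')\ge\min(0,\ell)$ on $\Pi$. By monotone convergence, $L^*(Q)$ is therefore unchanged if only finite families of rational cuts are allowed.

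PROPOSITION 1 *If $\Omega>0$ and $\lambda'<\lambda^*$, then $P(L(\hat r)\ge\lambda'\Omega n^p)\to1$. Consequently $\lambda^*<\infty$.*

*Proof* Choose a centred cube $Q$ and a finite set $\mathcal F\subset\mathcal A(Q)$, containing $1$, such that $E\max_{\mathcal F}L>\lambda'R^m$ and each member is given by finitely many cuts. Their formulas extend the members to log-concave functions on $\mathbb R^d$. For the sample, put

$$g_{n,x}=\max_{s\in\mathcal F}L(s\circ\Psi_{n,x}^{-1})\ge0 .$$

By the cap property, for $x\in S_i$ and large $n$, the functions $s\circ\Psi^{-1}_{n,x}$ differ from $1$ on $K$ only within the image under $\Psi_{n,x}$ of a fixed bounded subset of $Q\times\mathbb R$. Lemma 2 and Fatou's lemma give $\liminf Eg_{n,x}\ge E\max_{\mathcal F}L$.

Given $\eta>0$, take finitely many disjoint compact subsets $S'$ of the $S_i$, of total measure at least $\Omega-\eta$, such that on each of them

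$$\Gamma Q\subset(1+\eta)\Gamma_0Q,\qquad\det\Gamma_0\le(1+\eta)\det\Gamma$$

for a constant matrix $\Gamma_0$. Use as centres the points of $S'$ in a translate of the lattice $(1+\eta)hR\,\Gamma_0\mathbb Z^m$. Averaging over translates shows that one of them satisfies

$$\sum_{\text{centres }x}Eg_{n,x}\ge\frac{n^p}{(1+\eta)^{m+1}R^m}\int_{S'}Eg_{n,x}\,\omega(dx).$$

The regions belonging to different centres are disjoint for large $n$. Multiplying $f$ by the best $s\circ\Psi_{n,x}^{-1}$ at every centre gives a log-concave competitor in (1). Thus $L(\hat r)\ge\sum_xg_{n,x}$ with probability tending to one.

Resampling one observation changes this sum by a bounded amount, and only with probability $O(n^{p-1})$. By the Efron–Stein inequality its variance is $O(n^p)$. Taking $\eta$ small proves the first claim. The second follows from Lemma 4(a) for the uniform density on a ball. □

PROPOSITION 2 *Under* **A1***, almost surely $r(y,z)\uparrow1$ as $z\to\infty$ for every $y$. The limit* (5) *exists and $\lambda(r)\le\lambda^*$. If $(N,r,r')$ is jointly invariant and both pairs satisfy* **A1***, then*

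$$EH_{C(I)}(r,r')\le2\lambda^*-\lambda(r)-\lambda(r').\tag{13}$$

*Proof* For almost every $y$, the function $r(y,\cdot)$ is log-concave and $(\sqrt r-1)^2$ is integrable at $+\infty$. It therefore increases to $1$. By log-concavity this extends to every $y$, and $r\le1$.

The closed concave function $\log r$ is the infimum of its affine majorants. Since it tends to $0$ along vertical lines, each majorant is a nonnegative constant or has a positive $z$-coefficient. In the second case it is nonnegative on $\Pi$ or a $Q$-cut for all large $Q$. Let $r^Q\in\mathcal A(Q)$ be generated by all $Q$-cuts that majorize $\log r$. Then $r\le r^Q\le1$, and $r^Q\downarrow r$ on $\Pi$ as $Q\uparrow\mathbb R^m$.

By invariance, $E(r^Q-r)(y,z)$ depends only on $Q-y$ and $\delta(y,z)$. Dominated convergence gives, for fixed $T$,

$$E\int_{C(Q,T)}(r^Q-r)=o(R^m),\qquad R\to\infty .\tag{14}$$

On $\Pi$ we have $v_\Pi=c\,\delta^{(d+1)/2}$. For $1\le T\le R^2$, apply Lemma 1 with $A=C(Q,R^2)\setminus C(Q,T)$ and $A^+=C(3Q)\cap\{\delta\ge T/2\}$, where $3Q$ is the concentric cube of side $3R$. For both $s=r$ and $s=r^Q$ we obtain

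$$E|Z_A(s)|\le R^m\epsilon_T,\qquad\epsilon_T=C\,T^{(\gamma-p)(d+1)/2}+C\,EH_{C(I)\setminus C(I,T/2)}(r)\to0 .\tag{15}$$

With $s=r$, (15) and invariance show that $EZ_{C(I,T)}(r)$ is Cauchy as $T\to\infty$. Since $EU_{C(I,T)}(r)$ increases with $T$, the limit (5) exists. It is finite exactly when $EU_{C(I)}(r)<\infty$, which we may assume for the remaining claims.

By (8) and $r\le r^Q\le1$ we have $U_A(r^Q)\le CU_A(r)$. Therefore

$$L(r^Q)\ge L_{C(Q,T)}(r)-\int_{C(Q,T)}(r^Q-r)-|Z_A(r^Q)|-CU_A(r).$$

Take expectations, divide by $R^m$, and let first $R$ and then $T$ tend to infinity. This gives

$$\liminf_{R\to\infty}R^{-m}EL(r^Q)\ge\lambda(r),$$

and so $\lambda(r)\le\lambda^*$. Finally, (7) yields

$$H(r^Q,r'^Q)\le2L^*(Q)-L(r^Q)-L(r'^Q).$$

By (14), replacing $r^Q,r'^Q$ with $r,r'$ changes $EH_{C(Q,T)}$ by $o(R^m)$. Hence (13) holds with $C(I,T)$ in place of $C(I)$, and we let $T\to\infty$. □

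We can now prove the main results.

*Proof* (Theorem 1) Let $f$ be any log-concave density with $\Omega>0$. Let $\xi_i$ be independent of the data, with law $\omega$ restricted to $S_i$ and normalized. Since $r_{n,x}\le M_0/f(x)$, every subsequence has a further subsequence along which, for all $i$,

$$(\xi_i,N_{n,\xi_i},r_{n,\xi_i},\rho_{n,\xi_i})\xrightarrow{\mathcal L}(\xi_i,N,r_i,1_\Pi).$$

Here $N$ is Poisson and $r_i$ vanishes off $\Pi$. We show that each $(N,r_i)$ satisfies **A1** and is a maximizer.

For $b\in\mathbb R^m$, the laws of $\xi_i$ and $\xi_i+hb$ in the chart approach each other in total variation, by continuity of translation in $L^1$. By convexity, the uniform expansion in Lemma 2(a) implies a uniform first order expansion of $\nabla\varphi$. Substitution in (10) then gives

$$\Psi_{n,y}^{-1}\circ\Psi_{n,y+hb}-\tau_{\Gamma(y)^{-1}b}\to0$$

as affine maps, uniformly over $y$ with $y,y+hb\in S_i$. Thus the conditional law of $(N,r_i)$ given $\xi_i$ is almost surely invariant under $\tau_{\Gamma(\xi_i)^{-1}b}$ for all rational $b$. By continuity it is invariant under every $\tau_a$.

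Now use an almost surely convergent representation. The points of $N$ avoid the boundary of $C(I,T)$, so the properties of hypo-convergence give

$$H_{B_{n,\xi_i}}(\hat r)\to H_{C(I,T)}(r_i),\qquad\limsup L_{B_{n,\xi_i}}(\hat r)\le L_{C(I,T)}(r_i).$$

The first sequence is bounded. The second is at most $C$ times one plus the number of observations in the window, which is uniformly integrable. By (11) and Lemma 4(a), $\omega(S_i)EH_{C(I,T)}(r_i)\le C$ for all $T$. Hence **A1** holds.

Since $u_{\hat r}$ is uniformly bounded on $\{f\ge f_S\}$, Lemma 3 gives $E|Z^{1-\chi}(\hat r)-Z_{G^c}(\hat r)|=o(n^p)$. Write $L=L^\chi+Z^{1-\chi}-U^{1-\chi}$ and use $U\ge H$, (11) and Lemma 4(b). For $k\ge k_0$ and $T\ge T_0$ we get

$$\limsup_n n^{-p}E\big[L(\hat r)+H^{1-\chi}(\hat r)\big]\le\sum_{i\le k}\omega(S_i)\,EL_{C(I,T)}(r_i)+\epsilon .\tag{16}$$

The left side is at least $\lambda^*\Omega$, by Proposition 1 and $L(\hat r)\ge0$. Letting $T\to\infty$ gives

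$$\sum_{i\le k}\omega(S_i)\big(\lambda^*-\lambda(r_i)\big)\le\epsilon .$$

All terms are nonnegative by Proposition 2, and $\epsilon$ is arbitrary. Thus $\lambda(r_i)=\lambda^*$ for every $i$.

Given two maximizing pairs, couple them with the same $N$ and conditionally independently given $N$. This coupling is invariant, so (13) shows that the two functions coincide. Applied to two copies of one pair, this shows that $r$ is a measurable function of $N$. The maximizer $r^*$ is therefore unique, $\lambda_d=\lambda^*$, and along the full sequence

$$(N_{n,\xi_i},r_{n,\xi_i})\xrightarrow{\mathcal L}(N,r^*).\tag{17}$$

Since $EU_{C(I)}(r^*)<\infty$, the function $r^*$ is positive on $N$, and hence on $\operatorname{conv}N$. Conversely, let $w\in\Pi\setminus\operatorname{conv}N$. By Lemma 5, $w$ is interior to a closed half-space that cuts off a bounded cap containing no point of $N$. In an almost surely convergent representation, the cap property shows that this half-space eventually contains no rescaled observation. The estimator vanishes there, so $r^*(w)=0$. □

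*Proof* (Theorem 2) Let $S^{(n)}\subset S_i$ satisfy $\omega(S^{(n)})\ge\eta>0$, and draw the boundary point from $\omega$ normalized on $S^{(n)}$. The law of the rescaled pair is then at most a constant times the law on the left of (17). Hence it is tight, and each limit is concentrated on the graph of $r^*$. The first marginal of the limit is Poisson by Lemma 2(b) and dominated convergence. So the limit is the law of $(N,r^*)$.

Apply this to the sets on which $EF(N_{n,x},r_{n,x})-EF(N,r^*)$ exceeds $\eta$, and to those on which it is below $-\eta$. Their measures must tend to zero, which proves (6) for the frames (10). By using a countable convergence determining class, every subsequence therefore has a further subsequence along which the laws converge for $\omega$-almost every $x$.

For two frames at $x$, the map $\Psi_{n,x}^{-1}\circ\Psi'_{n,x}$ has the form $(y,z)\mapsto(Oy+hza,z)$ with $O$ orthogonal. By uniqueness, the law of $(N,r^*)$ is invariant under $(y,z)\mapsto(Oy,z)$. Thus (6) holds for any frames.

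By Lemma 5, a fixed point is almost surely not on the boundary of $\operatorname{conv}N$. Evaluation at that point is then continuous at $r^*$, which gives the second claim. If $f$ is elliptically symmetric, its affine symmetries carry a given frame to all points of $\partial K$. With these frames the integrand in (6) is constant. □

*Proof* (Theorem 3) If $\Omega=0$, then $0\le H(\hat r)\le L(\hat r)\le|Z(\hat r)|$ and Lemma 4(b) gives both limits. Let $\Omega>0$. Inequality (16) now holds along the full sequence, with $r_i=r^*$. It gives $\limsup n^{-p}EL(\hat r)\le\lambda_d\Omega$. Together with Proposition 1 and $L(\hat r)\ge0$, this shows that $n^{-p}L(\hat r)\to\lambda_d\Omega$ in $L^1$. Since $L(\hat r)$ is the log likelihood ratio, the second limit follows.

Returning to (16), we obtain for $k\ge k_0$

$$\limsup_{T\to\infty}\limsup_{n\to\infty}n^{-p}EH^{1-\chi}(\hat r)\le\epsilon .\tag{18}$$

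At two independently drawn boundary points the rescaled samples are asymptotically independent. By (17), and because $r^*$ is a function of $N$, so are the rescaled pairs. Computing two moments in (11) gives

$$n^{-p}H^\chi(\hat r)\to\omega(S)\,EH_{C(I,T)}(r^*)\quad\text{in }L^2 .$$

Since $H(\hat r)=n\,d_H^2(\hat f_n,f)$, this and (18) prove the first limit. Also $c_d\le\lambda_d$, by Lemma 4(a).

By Lemma 5 and general position, each point of $N$ is either interior to the hull of finitely many others, or is strictly separated from all others by a bounded cap. Both situations persist under convergence of the rescaled samples, the second by the cap property. Thus $V_n(B_{n,x})$ converges in law, jointly with $N_{n,x}$, to the number of vertices of $\operatorname{conv}N$ in $C(I,T)$. All its moments are bounded. The same two moment computation, with Lemmas 3 and 4, gives $n^{-p}V_n\to e_d\Omega$ in $L^1$. By Mecke's formula,

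$$e_d=E|C(I)\setminus\operatorname{conv}N|>0,$$

and the third limit follows.

This formula also shows that $c_d>e_d$ unless, almost surely, $r^*=1$ almost everywhere on $\operatorname{conv}N$. To exclude this, multiply the estimator by $\exp(-\eta(t-z)_+)$ in rescaled coordinates and let $\eta\downarrow0$ in (1). Passing to the limit, with the cap property, gives

$$\int(t-z)_+\,r^*\,dy\,dz\le\int(t-z)_+\,dN .$$

With positive probability $N$ has exactly one point in $\{z\le t\}$, lying near the origin, and has $d$ points just above height $t$ near the vertices of a centred regular simplex of radius $\sqrt t$. The right side is then at most $t$. If $r^*=1$ on the hull, the left side is at least $c\,t^{(d+3)/2}$. This is a contradiction for large $t$. □

## 4 APPENDIX

We use three published results. For a convex body $D$, let $\bar v_D(x)$ be the least volume of a cap of $D$ containing $x$, and let $\alpha_D=\kappa_D^{1/(d+1)}\sigma$ on $\partial D$.

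**F1** (Bronshtein [7]) A uniformly bounded and uniformly Lipschitz class of concave functions on a bounded convex subset of $\mathbb R^d$ has entropy at most $C\eta^{-d/2}$ at radius $\eta$ in the supremum norm.

**F2** (Bárány and Larman [4]) With constants depending only on $d$, we have $\bar v_D\le Cv_D$ and $|\{\bar v_D\le s\}|\le C|D|^ps^{1-p}$ for $s>0$.

**F3** (Schütt and Werner [18]; with continuous weights, Besau, Ludwig and Werner [5]) As $s\downarrow0$, the measures $s^{p-1}1\{\bar v_D\le s\}dx$ on $D$ converge weakly to $k_d\alpha_D$. Here $k_d=\frac12((d+1)/|B^m|)^{2/(d+1)}$, and $B^m$ is the unit ball of $\mathbb R^m$.

Summing **F2** over dyadic values of $q_0v_D$ gives, for $t\ge1$,

$$\int_Dq_0\Phi(q_0v_D)\le C(q_0|D|)^p,\qquad\int_{\{q_0v_D\ge t\}}q_0\Phi(q_0v_D)\le Ct^{\gamma-p}(q_0|D|)^p .\tag{19}$$

For real $j\ge1$ put $K_j=\{f\ge e^{-j}\}$. Shrinking $K_j$ by the factor $j$ towards a mode maps it into $K_1$. Hence $|K_j|\le ej^d$.

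*Proof* (Lemma 1) We first treat one region. Let $B'=x+\frac12M_D(x)$, $B=x+\frac14M_D(x)$ and $t=\mu(B')$, and suppose that $A\subset B$. We claim that

$$E\sup_r\big(|Z_A(r)|-\epsilon H_{B'}(r)\big)\le C\Lambda^{d+2}\,t\,\Phi(t).\tag{20}$$

For $t\le1$ this follows from $|u_r|\le\Lambda$. Let $t>1$. By John's theorem we may assume that $B'$ is centred at the origin and lies between the balls of radii $1$ and $\sqrt d$. Put $g=rq$. We split the class according to a small constant $c=c(d,b)$.

*Case $H_{B'}(r)\le ct$.* Then $\frac12\le r\le2$ outside a small fraction of $B'$. The convex set $\{g\ge q_0/2\}$ must contain $\frac78B'$, since otherwise it would miss a fixed fraction of $B'$. For $w\in\frac34B'$ there is a nearby $w'$ with $g(w')\le2bq_0$ and $2w'-w\in\frac78B'$. From $g(w)g(2w'-w)\le g(w')^2$ we get $g(w)\le8b^2q_0$. So $\log(g/q_0)$ is uniformly bounded on $\frac34B'$ and uniformly Lipschitz on $B$. By **F1**, the functions $u_r1_A$ have entropy at most $C\eta^{-d/2}$.

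For both kinds of point process,

$$E\exp\Big(\theta\int u\,d(N-\mu)\Big)\le\exp\Big(\theta^2\int u^2d\mu\Big)\qquad\text{if }|\theta u|\le1 .$$

For a finite class $\mathcal V$ of such functions and $\theta>0$, this implies

$$E\max_{u\in\mathcal V}\Big(\Big|\int u\,d(N-\mu)\Big|-\theta\int u^2d\mu\Big)\le\frac{\log(2\#\mathcal V)}{\theta}.\tag{21}$$

Chain through nets with dyadic radii $\eta$, from $\eta_0=t^{-2/(d+4)}$ down to $t^{-2/d}$. By (8), the coarsest approximation $u$ of $u_r1_A$ satisfies $\int u^2d\mu\le CH_{B'}(r)+2\eta_0^2t$. So (21), with $\theta$ a small constant, bounds its contribution, net of the penalty, by $Ct^{d/(d+4)}$.

The links at radius $\eta$ contribute at most $C\sqrt t\,\eta^{1-d/4}$, by (21) with $\theta$ a small multiple of $\eta^{-1-d/4}t^{-1/2}$. The final remainder contributes at most $Ct^{1-2/d}$. The total is at most

$$Ct^{\max(d/(d+4),\,1-2/d)}\log(2t)\le Ct^\gamma .$$

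*Case $H_{B'}(r)>ct$.* Divide a fixed cube containing $B$ into $l^d$ equal cubes, and intersect them with $A$ to get cells $\Delta$. The boundary of a convex set meets at most $Cl^{d-1}$ of the cubes. Integrating over levels shows that a function with convex upper level sets, and range of length at most $C\Lambda$, has oscillations over the cells summing to at most $C\Lambda l^{d-1}$.

This applies to $\log q$, and to $\log(g/q_0)$ truncated to $[-2,\Lambda+\log b]$. The oscillation of $u_r$ on a cell is at most the sum of theirs. Therefore

$$|Z_A(r)|\le\Lambda Y+C\Lambda t/l,\qquad Y=\sum_\Delta|N(\Delta)-\mu(\Delta)|,\qquad EY^2\le l^dt .$$

Choose $l\le C\Lambda$ so that the second term is at most $\epsilon ct/2$. This part of the class then contributes at most

$$E(\Lambda Y-\epsilon ct/2)_+\le\frac{\Lambda^2EY^2}{2\epsilon ct}\le C\Lambda^{d+2}.$$

This proves (20).

For general $A$ we use a standard covering, cf. Abdelkader and Mount [1]. If $w\in x+\theta M_D(x)$ with $0<\theta<1$, convexity gives

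$$(1-\theta)M_D(x)\subset M_D(w)\subset(1+\theta)M_D(x).\tag{22}$$

Take a maximal family of points $x_i\in A$ for which the sets $x_i+\frac1{20}M_D(x_i)$ are disjoint. By (22), the corresponding regions $B_i$ cover $A$. By (22) and comparison of volumes, the regions $B_i'$ overlap at most $C_d$ times, and $q_0v_D$ is comparable to $\mu(B_i')$ on $B_i'$. Partition $A$ among the $B_i$, apply (20) with $\epsilon/C_d$, and sum. □

*Proof* (Lemma 2) Two convex functions have the same Alexandrov Hessian almost everywhere on the set where they agree. Hence $\kappa=\kappa_{K_j}$ almost everywhere on $\partial K\cap K_j$. By **F2** and **F3**, $\alpha_{K_j}$ has mass at most $C|K_j|^p$. Thus $\Omega\le C\sum_{j\ge1}e^{-jp}j^{dp}<\infty$.

The theorems of Lusin and Egorov give disjoint compact sets that carry $\omega$ and have property (a). Let $x$ be a density point of such a set $S'$. Upper semicontinuity of $f$ and the expansion of $\varphi$ give $\limsup\rho_{n,x}(w_n)\le1_\Pi(w)$ whenever $w_n\to w$.

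A point $w\in\operatorname{int}\Pi$ is interior to the hull of finitely many points of $\partial\Pi$. By density, these are limits of points of $\Psi_{n,x}^{-1}S'$, at which $\rho_{n,x}\to1$ by continuity of $f$ on $S'$. Log-concavity gives $\liminf\rho_{n,x}(w)\ge1$. So (b) holds almost everywhere, and we pass to compact subsets once more. □

*Proof* (Lemma 3) The pieces are at positive distances from each other, so we may consider one of them. Let $\chi_0$ denote $\chi$ with $\theta_n=1$.

If $(y',z)\in B_{n,y}$, then $y\in y'-h\Gamma(y)I$. Since $\Gamma$ is uniformly continuous on $S$, the set of such $y$ has $\omega$-measure at most $(1+o(1))h^m$. As $h^m=n^{-p}$, we get $\sup\chi_0\le1+o(1)$. By Lemma 2(b) and dominated convergence, both $\int\chi_0\,d\mu$ and $\mu(G)$ equal $(T\omega(S)+o(1))n^p$.

Both $\chi_0$ and $1_G$ vanish outside a set of the form

$$G'=\{(y',z):\ \operatorname{dist}(y',S)\le Ch,\ \ 0\le z-\varphi(y')\le(T+o(1))h^2\beta(y)\},$$

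where $y$ is a point of $S$ nearest to $y'$. On $G'$ we have $f\le f(y)+o(1)$ uniformly, because $f$ is upper semicontinuous and its restriction to $S$ is continuous. Since $S$ is compact, the volume of its $Ch$-neighbourhood tends to $|S|$. Hence $\mu(G')\le(T\omega(S)+o(1))n^p$.

Take $\theta_n=1/\max(1,\sup\chi_0)$. Then $\chi$ and $1_G$ are both at most $1_{G'}$, and their integrals differ from $\mu(G')$ by $o(n^p)$. This proves the first claim. The second follows from concavity of $\log f$ on vertical segments of a fixed small length above $S$. □

*Proof* (Lemma 4) By Chebyshev's inequality, with probability $1-O(1/n)$,

$$\sum_i\log\hat f_n(X_i)\ge\sum_i\log f(X_i)\ge-Cn .$$

Suppose in addition that $\sup\hat f_n=e^a$ with $a\ge\max(C,1)$. Then at least half of the observations lie in the convex set $\{\hat f_n\ge e^{-3a}\}$. Shrinking this set by the factor $4a$ towards a mode shows that its volume is at most $(4a)^de^{1-a}$. For large $a$ it therefore lies in a slab so thin that all slabs of that width have probability at most $1/4$. Slabs form a Vapnik–Chervonenkis class, so this event has exponentially small probability. This gives $M_0$.

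(a) Since $(\hat f_nf)^{1/2}$ is a competitor in (1), identity (7) with $s=1$ gives $H(\hat r)\le L(\hat r)$.

Let $A$ be a Borel subset of the shell $\{e^{-j}<f\le e^{1-j}\}\cap\operatorname{int}K$, and take $D=K_j$. For $x\in A$ and $w\in x+M_D(x)$, the inequality $f(w)f(2x-w)\le f(x)^2$ shows that $w$ lies in $A^+=\{e^{-j}\le f\le e^{2-j}\}$. So Lemma 1 applies with $q_0=ne^{-j}$, $b=e^2$ and $\Lambda=j+2+\log M_0$. By (19),

$$E|Z_A(\hat r)|\le\epsilon EH_{A^+}(\hat r)+C_\epsilon\,j^{d+2+dp}e^{-jp}n^p .\tag{23}$$

As $j$ runs through unit steps, the sets $A^+$ overlap at most three times. Sum (23) with $\epsilon=1/3$ and use $L\le Z-H$. This gives $EL(\hat r)\le Cn^p$.

In the setting of Lemma 1, $x+\frac12M_D(x)$ contains an ellipsoid centred at $x$ of volume at least $c\,v_D(x)$. An observation at $x$ can be a vertex only if one of the $2^d$ orthants of this ellipsoid contains no other observation. That has probability at most $2^de^{-cq_0v_D(x)}$. Hence

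$$EV_n(A)\le C(d,b)\int_Aq_0\Phi(q_0v_D).\tag{24}$$

Summing over shells gives $EV_n\le Cn^p$.

(b) Up to a null set, we split $K\setminus G$ into three parts.

*Small values of $f$.* Sum (23) and (24) over $j=J+1,J+2,\dots$, and use (a). By taking first the penalty small and then $J$ large, we make the contribution of $\{f\le e^{-J}\}\setminus G$ at most $\epsilon n^p/3$, whatever $G$ is. We choose $J\ge1$ such that also $\omega\{f=e^{-J}\}=0$. Put $D=K_{J+1}$.

*Deep points.* On $\{f>e^{-J},\ \bar v_D>t/n\}\setminus G$, apply Lemma 1 and (24) with $q_0=ne^{-J-1}$ and $b=e^{J+1}$. By **F2** and (22) we may take $A^+=\{v_D\ge ct/n\}$. By (a) and (19), a small penalty followed by a large $t$ makes this contribution at most $\epsilon n^p/3$.

*Shallow points.* The rest lies in $W\setminus G$, where $W=K_J\cap\{\bar v_D\le t/n\}$. It contributes at most $C_Jn|W\setminus G|$, since $u_{\hat r}$ is bounded on $K_J$. Continuity of $f$ in $\operatorname{int}K$ gives $K_J\cap\partial D=K_J\cap\partial K$. On this set $\alpha_D$ agrees with $\alpha=\kappa^{1/(d+1)}\sigma$. As $K_J$ is closed, **F3** yields

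$$\limsup n^{1-p}|W|\le k_dt^{1-p}\alpha(K_J\cap\partial K).$$

In a chart, $\alpha(dy)=(\det\nabla^2\varphi)^{1/(d+1)}dy$. The cap of $K$ parallel to the tangent plane at $y\in S$, with vertical height $s$, has volume

$$(1+o(1))\,\frac{|B^m|\,(2s)^{(d+1)/2}}{(d+1)\sqrt{\det\nabla^2\varphi(y)}},\qquad s\downarrow0 .$$

Suppose that $f(y)>e^{-J}$. Since $D\subset K$, the vertical segment above $y$ then lies in $W$ up to the height

$$(1-o(1))\,k_dt^{1-p}h^2\big(\det\nabla^2\varphi(y)\big)^{1/(d+1)}.$$

This segment also lies in $G$ if $T\ge T_0=k_dt^{1-p}$, because $f\le1$. Fatou's lemma gives

$$\liminf n^{1-p}|W\cap G|\ge k_dt^{1-p}\alpha(K_J\cap S).$$

Subtracting, we obtain

$$\limsup n^{1-p}|W\setminus G|\le k_dt^{1-p}e^{Jp}\,\omega(\partial K\setminus S).$$

The right side tends to zero as $k\to\infty$, which determines $k_0$. □

*Proof* (Lemma 5) Almost surely, every vertical half-cylinder in $\Pi$ over a rational ball contains infinitely many points of $N$. A nonconstant affine function with nonpositive $z$-coefficient is negative on one of these cylinders. This proves the first claim.

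Let $w$ be a boundary point of the closed hull, and let $\ell$ be a nonconstant affine function with $\ell\ge0$ on $N$ and $\ell(w)=0$. Its $z$-coefficient is positive, so $\ell(x)\ge c|x|-C$ on $\Pi$. By local finiteness, $\ell(x)\ge c'(1+|x|)$ at all points of $N$ where $\ell\ne0$. In convex combinations converging to $w$, the total weight and the contribution of these points therefore tend to zero. Hence $w\in\operatorname{conv}(N\cap\{\ell=0\})$. Almost surely no hyperplane contains more than $d$ points of $N$. The argument is unchanged if a point is removed. □
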